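# On the Limit Partitions of Normalized Spectral Clustering: the Contaminated Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed similarity function, normalized spectral clustering converges to a limit partition given by the sign of a second eigenfunction. We ask which partitions of a given distribution can be turned into the limit partition by adding an arbitrarily small amount of mass. For the Student similarities $(1+|x-y|^2)^{-\alpha/2}$ we show that the answer changes at $\alpha=3$, in every dimension $m\ge2$. If $\alpha\ge3$, the second eigenfunction can be made to approximate any continuous function on the data, so every partition can be approximated. If $\alpha<3$, it has to solve, in the limit, the same one-parameter equation as in the presence of a single outlier. The Gaussian similarity behaves like the case $\alpha\ge3$.

## 1 Introduction

Spectral clustering splits a data set according to the signs of an eigenvector of a graph Laplacian. For a fixed similarity function and data drawn from a distribution $P$, von Luxburg et al. (2004) proved that the normalized algorithm converges to a limit partition of the data space. They explain this partition as a pair of regions between which a diffusion rarely moves. In applications, $P$ consists of the distribution $Q$ we care about and a little mass from other sources. It is well known that such outliers can form a cluster of their own, so that all proper data are lumped together. This failure is at least easy to notice. We are interested in whether the extra mass can also choose the result:

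- Which partitions of $Q$ can become the limit partition after an arbitrarily small contamination?
- How does the answer depend on the similarity function?

One might expect very few partitions to be possible, since the second eigenfunction is the slowest nonconstant mode of a smoothing operator. We show that in dimension at least two all of them are possible, up to an arbitrarily small error, for the Gaussian similarity and for Student similarities with tail exponent $\alpha\ge3$. This includes checkerboards much finer than the kernel width. For $\alpha<3$, which includes the Cauchy similarity, we show that the expectation is correct, and we identify the equation satisfied by all possible limits.

Convergence for a fixed distribution was studied further by von Luxburg et al. (2008) and Rosasco et al. (2010), and Schiebinger et al. (2015) describe the limit for well separated mixtures. The stability theory of Burago et al. (2019) and Divol (2026) concerns perturbations which move mass by a small distance or change it by a small factor, and thus excludes distant new mass. Examples of bad spectral cuts are given by Nadler and Galun (2006) and Chu et al. (2023). For the sensitivity to noise and small peripheral sets see Bojchevski et al. (2017) and Zhang and Rohe (2018), and for experiments on poisoning see Biggio et al. (2013) and Cinà et al. (2020). Second eigenvectors or their nodal sets have been prescribed by choosing all edge weights of a tree (Lin and Shirazi, 2024) or the metric of a manifold (Enciso and Peralta-Salas, 2015). In our problem both the similarity and the data are fixed.

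The closest result we know is that of Dipierro et al. (2017): every function is locally approximated by solutions of the fractional Laplace equation, if the exterior values may be chosen freely. We borrow their idea of prescribing Taylor coefficients from outside. Here, however, the exterior values are not free. They must satisfy the eigenvalue equation too, and the eigenvalue must be the second one. These constraints produce the threshold $\alpha=3$. We also use the method of Colin de Verdière (1987) of approximating an operator by a finite network and removing the error by a fixed point argument.

## 2 Background and notations

We work on $\mathbb R^m$ with $k(x,y)=\kappa(x-y)$, where

$$\kappa(x)=(1+|x|^2)^{-\alpha/2}\quad(\text{Student},\ \alpha>0)\qquad\text{or}\qquad\kappa(x)=e^{-|x|^2}\quad(\text{Gaussian}).$$

Other kernel widths follow by rescaling. We write $\kappa(L)$ for the value at $|x|=L$. All measures are finite and compactly supported. For a signed measure $\sigma$ let $K\sigma(x):=\int k(x,y)\,d\sigma(y)$. For a positive measure $P$ define

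$$d_P:=KP,\qquad \pi_P:=d_PP,\qquad R_Pf:=K(fP)/d_P,\qquad U_Pf:=d_Pf-K(fP),$$

$$\mathcal E_P(v,w):=\int w\,U_Pv\,dP=\frac12\iint k(x,y)(v(x)-v(y))(w(x)-w(y))\,dP(x)dP(y),$$

and $\mathcal E_P(v):=\mathcal E_P(v,v)$. The limit operator $R_P$ does not change if $P$ is multiplied by a constant, so we need not normalize $P$. It is compact and self-adjoint on $L_2(\pi_P)$. Let $0=\mu_1(P)<\mu_2(P)\le\dots$ be the eigenvalues of $I-R_P$. Our similarities are mixtures of Gaussians and hence strictly positive definite, so $\mu_2(P)<1$ unless $P$ is a point mass.

A *second eigenfunction* is a nonzero solution of $U_Pf=\mu_2(P)d_Pf$. It extends to a real analytic function on $\mathbb R^m$ by

$$f=\frac{K(fP)}{(1-\mu_2(P))\,d_P}.\tag{1}$$

Its sign defines the limit partition. Indeed, let $P$ be a probability measure with simple $\mu_2(P)$. By Theorem 5 of von Luxburg et al. (2004), the second eigenvector of the symmetric normalized Laplacian of an iid sample, suitably scaled and oriented, converges almost surely to $\sqrt{d_P}f$ in the empirical $L_2$-norm.

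Throughout, $Q$ is a probability measure which is not a point mass. The set $B$ is a closed ball around $0$, of radius $r_0\ge1$, whose interior contains the support of $Q$. We denote the supremum norm on $B$ by $\|\cdot\|_B$ and put $C_B:=1/\min_{B\times B}k$. We collect some standard facts.

**Proposition 1 (Energy and eigenfunctions).** *Let $f=f_+-f_-$ be a second eigenfunction of $P$, split into positive and negative part. Put $\mu:=\mu_2(P)$, $q(v,w):=\mathcal E_P(v,w)-\mu\int vw\,d\pi_P$ and $q(v):=q(v,v)$.*

1. **Inversion on $B$:** *For $v\in C(B)$ we have $\int U_Qv\,dQ=0$ and $\|v-\int v\,dQ\|_B\le C_B\|U_Qv\|_B$. For $v\in L_2(Q)$ we have $\operatorname{Var}_Q(v)\le C_B\mathcal E_Q(v)$.*
2. **Only one negative direction:** *If $q(w)<0$, then $q(v)\ge-q(v,w)^2/|q(w)|$ for all $v$.*
3. **Localization:** *For bounded $u$,*
$$q(u|f|)\le\mathcal E_{|f|P}(u),\qquad q(uf_+)=\mathcal E_{f_+P}(u)-\int u^2f_+\,K(f_-P)\,dP.$$

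*Proof.* Part 1 follows from the symmetry of $k$, by evaluating $U_Qv$ at a maximum and a minimum of $v$, and from $k\ge1/C_B$ on $B\times B$. If part 2 failed, $q$ would be negative definite on a plane, contradicting the min-max principle. For part 3, expanding the squares gives $q(uh)=q(h,u^2h)+\mathcal E_{hP}(u)$ for $h\ge0$. By (1) we have $(U_P-\mu d_P)|f|\le0$ everywhere, and $(U_P-\mu d_P)f_+=-K(f_-P)$ on $\{f>0\}$. □

Finally, we call $k$ **steerable** if the following holds for all $Q$, $B$, $g\in C(B)$ and $\varepsilon>0$. There is a finitely supported positive measure $\nu$ outside $B$, of mass less than $\varepsilon$, such that $\mu_2(Q+\nu)$ is simple and has an eigenfunction $f$ with $\|f-g\|_B<\varepsilon$.

## 3 Steering in the case $\alpha\ge3$

In this section $k$ is the Student similarity with $\alpha\ge3$, and $m\ge2$. We will place two groups of atoms far away from $B$. Each group is tied together by a chain of very light points, so that the second eigenfunction is close to $+1$ on one group and to $-1$ on the other. Then we tune the masses until the influences of the two groups on $B$ cancel, except for a prescribed polynomial.

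### 3.1 Chains of light points

We first bound the resistance of a chain with long range edges (cf. Caputo et al., 2009, for estimates of this type).

**Proposition 2 (Resistance of a chain).** *There is $C=C(\alpha)$ such that for all $N\ge2$ and $v_0,\dots,v_N\in\mathbb R$,*

$$\max_{i,j}(v_i-v_j)^2\le C\,\frac{N^{\alpha-2}}{\log N}\sum_{i<j}\frac{(v_i-v_j)^2}{(j-i)^\alpha}.$$

*Proof.* With $D_h:=\sum_i(v_{i+h}-v_i)^2$, the sum equals $\sum_hh^{-\alpha}D_h$. Fix $i<j$ and let $\delta:=|v_i-v_j|$. The Cauchy-Schwarz inequality gives $\delta^2\le(j-i)D_1$, which settles the case $\alpha>3$.

Let $\alpha=3$ and $H:=\lfloor\sqrt N\rfloor$. We may assume $\delta^2>16HD_1$, and hence $j-i>16H$. For $h\le H$, split $\{i,\dots,j\}$ into $h$ arithmetic progressions of step $h$. The values at the two ends of each progression differ by at least $\delta-2\sqrt{hD_1}\ge\delta/2$, and each progression has at most $N/h$ steps. Therefore $D_h\ge h^2\delta^2/(4N)$. Summing over $h\le H$ yields $\sum_h h^{-3}D_h\ge\delta^2\log N/(8N)$. □

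### 3.2 The influence of a distant point

**Proposition 3 (Independence of the derivatives at infinity).** *There are an integer $n_0\ge0$, a basis $\mathcal P\ni1$ of the polynomials on $\mathbb R^m$ consisting of homogeneous polynomials, and exponents $0<\gamma_p\le\alpha+\deg p+n_0$ such that the limits*

$$\psi_p(z):=\lim_{\rho\to\infty}\rho^{\gamma_p}\,p(\partial_x)k(0,\rho z),\qquad p\in\mathcal P,$$

*exist locally uniformly on $\mathbb R^m\setminus\{0\}$. The functions $\psi_p$ are real analytic, homogeneous of degree $-\gamma_p$, and linearly independent. Moreover, $\psi_1(z)=|z|^{-\alpha}$.*

*Proof.* For $|z|>1$, the function $\Delta^i\kappa$ is a convergent series in the powers $|z|^{-\alpha-2i-2n}$, $n\ge0$. The series is not zero. Otherwise $\Delta^i\kappa$ would vanish everywhere by analyticity, the Fourier transform of $\kappa$ would be supported at $0$, and $\kappa$ would be a polynomial. Let $|z|^{-\beta_i}$ be the leading power. Since

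$$\Delta|z|^{-\beta}=\beta(\beta+2-m)|z|^{-\beta-2},$$

we have $\beta_{i+1}\ge\beta_i+2$, with equality unless $\beta_i=m-2$. This exception occurs at most once, so $\beta_i\le\alpha+2i+n_0$ for some $n_0$.

Let $\mathcal P$ consist of the polynomials $p(\xi)=|\xi|^{2i}H(\xi)$, where $i\ge0$ and $H$ runs through a homogeneous basis of the harmonic polynomials. For $H$ of degree $l$, Hobson's formula (Hobson, 1931) states that $H(\partial)F(|z|)=H(z)\,((s^{-1}\partial_s)^lF)(|z|)$. Hence the limit exists with $\gamma_p=\beta_i+l$, and $\psi_p$ is a nonzero multiple of $H(z)|z|^{-\beta_i-2l}$. Different $p$ with the same $\gamma_p$ have different $H$, and the $H$ are linearly independent on the unit sphere. This proves the independence. □

### 3.3 Definition of the contamination

Fix $\varepsilon\in(0,1)$ and an integer $r\ge1$. Let $\mathcal P_r:=\{p\in\mathcal P:\deg p\le r\}$. By analyticity, the $\psi_p$ are independent on every nonempty open subset of $\mathbb R^m\setminus\{0\}$. So there are two disjoint sets of $|\mathcal P_r|$ points, on each of which the matrix $(\psi_p(z))$ is invertible. Let $Z$ be their union. The map

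$$\mathbb R^Z\to\mathbb R^{\mathcal P_r},\qquad\sigma\mapsto\Big(\sum_z\sigma_z\psi_p(z)\Big)_p\tag{2}$$

is onto. Its kernel is the graph of an invertible matrix, and thus contains a vector $\sigma^0$ without zero entries. Split $Z=Z_+\cup Z_-$ according to the signs of $\sigma^0$. Both parts are nonempty because $\psi_1>0$.

**A network with three nodes.** For $\sigma$ near $\sigma^0$ put

$$c_\pm:=\sum_{z\in Z_\pm}\frac{|\sigma_z|}{|z|^\alpha},\qquad c_\times:=\sum_{z\in Z_+,\,z'\in Z_-}\frac{|\sigma_z\sigma_{z'}|}{|z-z'|^\alpha},\qquad\pi_0:=\int d_Q\,dQ.$$

Given masses $\pi_\pm>0$, we consider the eigenvalues of the form

$$c_+(v_+-v_0)^2+c_-(v_--v_0)^2+c_\times(v_+-v_-)^2\quad\text{relative to}\quad\pi_0v_0^2+\pi_+v_+^2+\pi_-v_-^2.\tag{3}$$

For $\sigma=\sigma^0$ we have $c_+=c_-=:c$. If also $\pi_\pm=\varepsilon^2$, the eigenvalues are

$$0,\qquad\mu_*:=\frac{c+2c_\times}{\varepsilon^2},\qquad\frac c{\varepsilon^2}+\frac{2c}{\pi_0},$$

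and $\mu_*$ has the eigenvector $(v_0,v_+,v_-)=(0,1,-1)$. We scale $\sigma^0$ down until $\sum|\sigma^0_z|<\varepsilon$ and $c_\times/c<\varepsilon^2/\pi_0$. Then $\mu_*$ is the second eigenvalue and is simple. We keep this number fixed.

For $t$ in a small closed ball $\mathcal T\subset\mathbb R^{\mathcal P_r}$ around $0$, choose $\sigma=\sigma(t)$ such that

$$\sum_z\sigma_z\psi_p(z)=t_p\quad(p\ne1),\qquad c_+(t_1-1)+c_-(t_1+1)=\mu_*\pi_0t_1.\tag{4}$$

Near $\sigma^0$ this system is linear in $\sigma$. At $t=0$ its matrix is that of (2), up to the sign of one row. Hence there is a continuous solution with $\sigma(0)=\sigma^0$. Define

$$\pi_\pm(t):=\big(c_\pm(1\mp t_1)+2c_\times\big)/\mu_*.$$

Then $(t_1,1,-1)$ is an eigenvector of (3) with eigenvalue $\mu_*$. We take $\mathcal T$ so small that this eigenvalue remains simple and second, the entries of $\sigma(t)$ keep their signs, $\sum|\sigma_z(t)|<\varepsilon$, and

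$$w_\pm(t):=\Big(\pi_\pm(t)-\sum_{z\in Z_\pm}\sigma_z(t)^2\Big)^{1/2}\in(0,2\varepsilon).$$

**The measure.** For large $\Lambda$ let $z_\pm:=\pm\Lambda e_1$. Choose disjoint simple polygonal arcs $\Gamma_\pm\subset\mathbb R^m\setminus\{0\}$ through $Z_\pm\cup\{z_\pm\}$. This is possible because a simple polygonal arc and finitely many points do not disconnect $\mathbb R^m$ for $m\ge2$.

For large $\rho$ put $N:=\lceil\rho\rceil$ and $\eta:=(\log\rho)^{-1/4}$. Let the points $y^\pm_0,\dots,y^\pm_N$ divide $\rho\Gamma_\pm$ into $N$ pieces of equal length. We define

$$\nu_\pm:=\sum_{z\in Z_\pm}|\sigma_z(t)|\,\delta_{\rho z}+w_\pm(t)\,\delta_{\rho z_\pm}+\frac\eta{N+1}\sum_{i=0}^N\delta_{y_i^\pm},$$

and set $\nu:=\nu_++\nu_-$ and $P:=Q+\nu$. The mass of $\nu$ is at most $5\varepsilon+2\eta$. In the rest of this section, $o(1)$ denotes a quantity with $\lim_{\Lambda\to\infty}\limsup_{\rho\to\infty}\sup_{t\in\mathcal T}|o(1)|=0$.

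**Proposition 4 ($P$ behaves like the network).** *If $\Lambda$ is large and $\rho$ is large depending on $\Lambda$, then $\mu_2(P)$ is simple for all $t\in\mathcal T$ and has an eigenfunction $f_t$ with $f_t(\rho z_+)=1$. Moreover,*

$$\rho^\alpha\mu_2(P)=\mu_*+o(1),\qquad\int f_t\,dQ=t_1+o(1),\qquad\max_{\operatorname{supp}\nu_\pm}|f_t\mp1|=o(1).$$

*Proof.* Fix $\Lambda$. Constants may depend on $\Lambda$, but not on $t$ or $\rho$. Call $B$, $\operatorname{supp}\nu_+$ and $\operatorname{supp}\nu_-$ the three groups. For $v\in L_2(P)$ let $\hat v$ be the function which equals $\int v\,dQ$ on $B$ and $v(\rho z_\pm)$ on $\operatorname{supp}\nu_\pm$.

Along each chain we have $k(y_i,y_j)\ge C^{-1}|i-j|^{-\alpha}$ for $i\ne j$. By Proposition 2, the squared oscillation of $v$ on the chain is at most

$$C\,\frac{N^{\alpha-2}}{\log N}\,\frac{N^2}{\eta^2}\,\mathcal E_P(v)\le C\eta^2\rho^\alpha\mathcal E_P(v).$$

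Every other atom of $\nu_\pm$ has mass bounded below and lies within bounded distance of a point of its chain. The squared difference of $v$ across this edge is at most $C(N/\eta)\mathcal E_P(v)$. Together with Proposition 1.1 this gives

$$\|v-\hat v\|^2_{L_2(Q)}+\max_{\operatorname{supp}\nu}|v-\hat v|^2\le C\eta^2\rho^\alpha\mathcal E_P(v).\tag{5}$$

On functions which are constant on each group, the forms $\rho^\alpha\mathcal E_P(v)$ and $\int v^2d\pi_P$ converge as $\rho\to\infty$, uniformly in $t$. The chains do not contribute to the limit, as $\eta\to0$. The limit is the network (3) with masses $\pi_0,\pi_\pm(t)$, except that the atoms $z_\pm$ change the conductances by $O(\Lambda^{-\alpha})$. In particular, the min-max principle gives $\rho^\alpha\mu_3(P)\le C$.

Let $\phi_1,\phi_2,\phi_3$ be the first three eigenfunctions, orthonormal in $L_2(\pi_P)$. By (5), $\phi_i-\hat\phi_i\to0$ in $L_2(P)$, in $L_2(\pi_P)$, and uniformly on $\operatorname{supp}\nu$. If $v$ is constant on each group, then $\mathcal E_P(\cdot,v)$ only involves pairs of points from different groups, and for these $\rho^\alpha k\le C$. Hence we may replace $\phi_i$ by $\hat\phi_i$ in

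$$\rho^\alpha\mathcal E_P(\phi_i,v)=\rho^\alpha\mu_i(P)\int\phi_iv\,d\pi_P$$

with an error tending to $0$. So along any sequence with $\rho\to\infty$ and $t$ convergent, every limit point of $(\rho^\alpha\mu_i(P),\hat\phi_i)_{i\le3}$ is a complete orthonormal eigensystem of the limit network.

As $\Lambda\to\infty$, this network converges to (3) uniformly in $t$. The second eigenvalue of (3) is simple and has the eigenvector $(t_1,1,-1)$. The claims now follow from the compactness of $\mathcal T$. □

### 3.4 Approximation of the target function

The errors in Proposition 4 are much larger than the signal we want to produce on $B$. The parameter $t$ allows us to remove them exactly.

**Theorem 5 (Steering for $\alpha\ge3$).** *For $m\ge2$ and $\alpha\ge3$, the Student similarity is steerable.*

*Proof.* Let $g\in C(B)$ and $\varepsilon\in(0,1)$. Choose a nonconstant polynomial $h$ with $\|h-U_Qg\|_B<\varepsilon$. Carry out the construction above with $r:=\deg h+n_0$. Put $F_t:=K(f_t\nu)$ and define $M:\mathcal T\to\mathbb R^{\mathcal P_r}$ by

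$$M_1(t):=\int f_t\,dQ,\qquad M_p(t):=\rho^{\gamma_p}\,p(\partial)F_t(0)\quad(p\ne1).$$

For fixed $\Lambda$ and $\rho$ this map is continuous, because $t$ only changes finitely many positive masses and the eigenvalue is simple. Propositions 3 and 4 and equation (4) give $M(t)=t+o(1)$. Here the chains contribute $O(\eta)$ for fixed $\Lambda$, and the atoms $z_\pm$ contribute $O(\Lambda^{-\gamma_p})$ in the limit $\rho\to\infty$. Let $\tau$ be the radius of $\mathcal T$. Fix $\Lambda$ such that $|M(t)-t|\le\tau/2$ on $\mathcal T$ for all large $\rho$.

Put $s:=\rho^{-\alpha-r-1/2}$ and

$$t_1^*:=s\int g\,dQ,\qquad t^*_p:=s\rho^{\gamma_p}\,p(\partial)h(0)\quad(p\ne1).$$

If $\deg p>\deg h$, then $t_p^*=0$. Otherwise $\gamma_p\le\alpha+r$, so $t_p^*=O(\rho^{-1/2})$. Thus for large $\rho$ the map $t\mapsto t-M(t)+t^*$ sends $\mathcal T$ into itself. By Brouwer's theorem there is a $t$ with $M(t)=t^*$.

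For this $t$ let $f:=f_t/s$. Then $\int f\,dQ=\int g\,dQ$, and all derivatives of $F_t/s-h$ of orders $1,\dots,r$ vanish at $0$. The derivatives of order $r+1$ are $O(\rho^{-\alpha-r-1}/s)$ on $B$, since $|\partial^\beta\kappa(x)|\le C|x|^{-\alpha-|\beta|}$. Taylor's formula yields $F_t/s=h+b+O(\rho^{-1/2})$ on $B$, with a constant $b=b(\rho)$. On $B$, the eigenvalue equation reads

$$U_Qf=F_t/s+\big(\mu_2(P)d_P-K\nu\big)f,$$

and the bracket is $O(\rho^{-\alpha})$. Hence $U_Q(f-g)=b+\zeta$ with

$$\|\zeta\|_B\le\varepsilon+O(\rho^{-1/2})+O(\rho^{-\alpha})\|f\|_B.$$

Integrating with respect to $Q$ shows $|b|\le\|\zeta\|_B$. Proposition 1.1 then gives $\|f-g\|_B\le2C_B\|\zeta\|_B$. For large $\rho$ we can absorb the term containing $\|f\|_B$ and obtain $\|f-g\|_B\le3C_B\varepsilon$, while $\nu$ has mass at most $6\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows. □

**Corollary 6 (Every partition is nearly a limit partition).** *Let $k$ be steerable, $A\subset\mathbb R^m$ a Borel set and $\varepsilon>0$. There is a probability measure $P=(1-\varepsilon')Q+\varepsilon'\nu'$, with $\varepsilon'<\varepsilon$ and $\nu'$ finitely supported, with the following property. Almost surely, for all large $n$, normalized spectral clustering with threshold $0$ on $n$ iid points from $P$ agrees with the partition $\{A,A^c\}$ on all but $3\varepsilon n$ points.*

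*Proof.* Choose compact sets $A_1\subset A\cap B$ and $A_2\subset B\setminus A$ with $Q(A_1\cup A_2)>1-\varepsilon$. Let $g$ be continuous with $g=1$ on $A_1$ and $g=-1$ on $A_2$. Steer to $g$ with accuracy $\min(\varepsilon,1/2)$, and let $P$ be the normalization of $Q+\nu$. Then $P(A_1\cup A_2)>1-2\varepsilon$. On this set $\sqrt{d_P}f$ has the sign of $g$ and is bounded away from $0$. By the convergence theorem quoted in Section 2, the fraction of sample points which lie in this set and get the wrong sign tends to $0$. □

Note that nothing is assumed about the cluster structure of $Q$. It may consist of two well separated clusters, and $A$ may cut through both. Also, by taking $g$ positive at many points and negative on small spheres around them, we obtain limit clusters with arbitrarily many connected components.

## 4 Rigidity in the case $\alpha<3$

Now let $k$ be the Student similarity with $0<\alpha<3$, in any dimension. We first show that no arrangement of mass can play the role of the chains. Then we deduce that distant mass acts on $B$ with one sign only, which rules out the cancellations used above.

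### 4.1 Cutoff functions of small energy

**Proposition 7 (Adapted cutoffs).** *For every positive measure $\sigma$ and $L\ge1$ there is a continuous $u:\mathbb R^m\to[0,1]$, with $u=0$ on $\{|x|\le L\}$ and $u=1$ on $\{|x|\ge2L\}$, such that*

$$\mathcal E_\sigma(u)\le C(\alpha)\,\sigma(|x|<2L)\int_{|y|>L}\kappa\,d\sigma.$$

*Proof.* We take $u$ radial, so only pairs with $|x|<|y|$, $|x|<2L$ and $|y|>L$ matter. If $|x|\le L/2$ or $|y|>4L$, then $|x-y|\ge|y|/2$ and $k(x,y)\le2^\alpha\kappa(y)$. These pairs satisfy the bound for any choice of $u$.

For the other pairs, restrict $\sigma$ to $\{L/2<|x|<2L\}$ and to $\{L<|y|\le4L\}$. Let $\sigma_1,\sigma_2$ be the images of these restrictions under $|\cdot|$, and $M_1,M_2$ their masses. Define

$$G:=\{a\in[L,2L]:\ \sigma_i([a-h,a+h])\le24M_ih/L\ \text{ for all }h>0,\ i=1,2\}.$$

By the Hardy-Littlewood maximal inequality, each $i$ excludes a set of length at most $L/4$. So $|G|\ge L/2$. Put $u(x):=|G\cap[0,|x|]|/|G|$. For $s=|x|<t=|y|$ we have

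$$k(x,y)(u(x)-u(y))^2\le4L^{-2}(t-s)^{1-\alpha}\,|G\cap(s,t)|.$$

We group the pairs according to $h/2<t-s\le h$, where $h=4L,2L,L,\dots$. Their contribution is at most

$$\frac4{L^2}\int_G\iint_{s<a<t}(t-s)^{1-\alpha}\,d\sigma_1(s)\,d\sigma_2(t)\,da\le\frac{CM_1M_2}{L^3}\sum_hh^{3-\alpha}\le\frac{CM_1M_2}{L^\alpha}.$$

The last step uses $\alpha<3$. Finally, $M_2L^{-\alpha}\le C\int_{|y|>L}\kappa\,d\sigma$. □

We call $u$ the cutoff for $\sigma$ at scale $L$.

### 4.2 The contamination acts with one sign

**Proposition 8 (No cancellation).** *For $\gamma>0$ there are constants $C,\varepsilon_0>0$, depending only on $\alpha$, $B$ and $\gamma$, with the following property. Let $P$ be a probability measure with $P(B^c)\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, and with $\mu:=\mu_2(P)\le1-\gamma$. For a second eigenfunction $f$ put*

$$A:=\int\kappa|f|\,dP,\qquad A_\pm:=\int_{B^c}\kappa f_\pm\,dP.$$

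*Then $\min(A_+,A_-)\le C\varepsilon^{1/4}A$.*

*Proof.* Let $d_0:=K(P|_B)$. Then $d_0\ge c\kappa$ with $c>0$, and $d_P\le d_0+\varepsilon$. If $v$ vanishes on $B$, then $\mathcal E_P(v)\ge\int v^2d_0\,dP$. With $c_1:=c\gamma$ we therefore have

$$q(v)\ge\int v^2(c_1\kappa-\mu\varepsilon)\,dP.\tag{6}$$

Put $L_j:=2^jr_0$. Let $J\ge1$ be minimal with $c_1\kappa(L_{J+2})<2\mu\varepsilon$, and set $L:=L_J$. Then

$$\kappa(L)\le C\mu\varepsilon.\tag{7}$$

In particular, $L\ge8r_0$ if $\varepsilon_0$ is small.

*Step 1: the mass between $r_0$ and $L$ has little influence.* By (1) we have $|f|\le CA$ on $\{|x|\le L_1\}$, so the shell $\{r_0<|x|\le L_1\}$ contributes at most $C\varepsilon A$ to $A$.

For $1\le j<J$ let $S_j:=\{L_j<|x|\le L_{j+1}\}$. Let $u$ be the difference of the cutoffs for $\sigma:=|f|P$ at the scales $L_{j-1}$ and $L_{j+1}$. It equals $1$ on $S_j$, and it vanishes on $B$ and beyond radius $L_{j+2}$. By (6) and Propositions 1.3 and 7,

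$$\frac{c_1}2\int_{S_j}\kappa f^2\,dP\le q(u|f|)\le\mathcal E_\sigma(u)\le CA\,\sigma(|x|<L_{j+2}).$$

With $b_j:=\kappa(L_j)\,\sigma(|x|<L_{j+2})$, the Cauchy-Schwarz inequality gives

$$\int_{S_j}\kappa|f|\,dP\le C\big(P(S_j)Ab_j\big)^{1/2}.$$

Summing a geometric series shows $\sum_j\kappa(L_j)\mathbb 1_{|x|<L_{j+2}}\le C\kappa(x)$, so $\sum_jb_j\le CA$. A second application of the Cauchy-Schwarz inequality yields

$$\int_{r_0<|x|\le L}\kappa|f|\,dP\le C\sqrt\varepsilon\,A.\tag{8}$$

Since $\sigma(B)\le CA$ and $\kappa(L)\le C\varepsilon$, it also follows that $\sigma(|x|\le L)\le C\sqrt\varepsilon A/\kappa(L)$.

*Step 2: two signs beyond $L$ would give two negative directions.* Let $A'_\pm:=\int_{|x|>L}\kappa f_\pm\,dP$. Put $v:=uf_+$, where now $u$ is the cutoff for $f_+P$ at scale $L/2$. For $|x|,|y|>L$ we have

$$k(x,y)\ge2^{-\alpha}\min(\kappa(x),\kappa(y))\ge2^{-\alpha}\kappa(x)\kappa(y)/\kappa(L).$$

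Hence Propositions 1.3 and 7 give

$$q(v)\le\big(C\sqrt\varepsilon A^2-2^{-\alpha}A'_+A'_-\big)/\kappa(L).\tag{9}$$

Let $1-w$ be the cutoff for $P$ at scale $L/8$. Then $\mathcal E_P(w)\le C\varepsilon\kappa(L)\le C\mu\varepsilon^2$, while $\int w^2d\pi_P\ge\pi_P(B)\ge1/C$. So $q(w)\le-\mu/C$ if $\varepsilon_0$ is small.

The function $w$ vanishes for $|x|\ge L/4$, and $v$ vanishes for $|y|\le L/2$. Therefore

$$|q(v,w)|=\iint k(x,y)w(x)v(y)\,dP(x)dP(y)\le2^\alpha A.$$

By Proposition 1.2 and (7),

$$q(v)\ge-CA^2/\mu\ge-C\varepsilon A^2/\kappa(L).$$

Comparing with (9) gives $A'_+A'_-\le C\sqrt\varepsilon A^2$. Together with (8) this proves the claim. □

### 4.3 The possible limits

For the following theorem the perturbation need not be a contamination. Weak convergence is enough, and the second eigenvalues need not be simple.

**Theorem 9 (Rigidity for $\alpha<3$).** *Let $0<\alpha<3$. Let $P_j$ be probability measures converging weakly to $Q$, and let $f_j$ be second eigenfunctions with $\|f_j\|_B=1$. Then every subsequence has a further subsequence along which $\mu_2(P_j)\to\mu\in[0,\mu_2(Q)]$ and $f_j\to g$ uniformly on $B$, where*

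$$U_Qg-\mu\,d_Qg\ \text{ is constant on }B.\tag{10}$$

*For $0<\mu<\mu_2(Q)$, this determines $g$ up to sign, and this $g$ is already obtained by adding a single atom of vanishing mass to $Q$. In particular, $k$ is not steerable.*

*Proof.* We have $P_j(B^c)\to0$, and $d_{P_j}\to d_Q$ uniformly on every ball. Apply the min-max principle to the span of $1$ and a bounded continuous function which agrees on $B$ with a second eigenfunction of $Q$. This gives $\limsup\mu_2(P_j)\le\mu_2(Q)<1$.

Rescale $f_j$ such that $\int\kappa|f_j|\,dP_j=1$. For $x$ in a fixed ball we have $k(x,y)+|\nabla_xk(x,y)|\le C\kappa(y)$. So by (1), the $f_j$ are uniformly bounded and equicontinuous on every ball. Along a subsequence, $f_j\to f$ in $C(B)$, $\mu_2(P_j)\to\mu$, and the quantities $A_\pm$ of Proposition 8 converge to numbers $a_\pm$. That proposition shows $a_+a_-=0$.

The measures $|f_j|P_j|_{B^c}$ tend to $0$ on every ball. Moreover, $k(x,y)/\kappa(y)\to1$ as $|y|\to\infty$, uniformly in $x\in B$. Hence $K(f_jP_j|_{B^c})\to a_+-a_-$ on $B$, and the eigenvalue equation becomes

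$$U_Qf-\mu d_Qf=a_+-a_-.$$

If $f$ were $0$, we would get $a_+=a_-=0$. This contradicts $\int\kappa|f|\,dQ+a_++a_-=1$. So $g:=f/\|f\|_B$ is the required limit.

If $0<\mu<\mu_2(Q)$, then $U_Q-\mu d_Q$ is invertible on $C(B)$, so the solutions of (10) form a line. Consider $P=Q+w\delta_y$ with $w=d_Q(y)(1-\mu)/\mu$, and let $|y|\to\infty$. On $L_2(Q)\oplus\mathbb R$, the symmetrized version of $R_P$ has corner entry $w/(w+d_Q(y))=1-\mu$ and off-diagonal blocks of norm $O(\kappa(y))$. The remaining block converges to the symmetrized version of $R_Q$. So $\mu_2(P)\to\mu$, and the first part applies.

Finally, the solutions of (10) with $\|g\|_B=1$ and $0\le\mu\le\mu_2(Q)$ have the form $g=(K(gQ)+b)/((1-\mu)d_Q)$ with bounded $b$. They are uniformly Lipschitz, so they do not exhaust the unit sphere of $C(B)$. □

In the two boundary cases little else can happen. For $\mu=0$, the function $g$ is constant. For $\mu=\mu_2(Q)$, it lies in a space which contains the second eigenspace of $Q$ with codimension at most one.

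To summarize, Theorems 5 and 9 show that **in every dimension $m\ge2$, the Student similarity is steerable if and only if $\alpha\ge3$.**

## 5 Steering for the Gaussian similarity

Let $k$ be the Gaussian similarity and $m\ge2$. It has no scaling limit at infinity, so we need another construction. We first realize $g$ as the potential of a current flowing between two atoms $a_\pm$. Then two further atoms turn this potential into a second eigenfunction. Put $\theta_\pm:=(\pm2e_1+e_2)/\sqrt5$.

**Proposition 10 (Gaussian sums which are large at their centers).** *Let $h\in C(B)$ with $\int h\,dQ=0$, and let $\delta>0$. There are a finite set $S$ and two further points $a_\pm$, all outside $B$, and a function $G=\sum_{y\in S\cup\{a_\pm\}}\sigma_yk(\cdot,y)$ with $\pm\sigma_{a_\pm}>0$, such that:*

1. *$\|G-h\|_B<\delta$ and $\int G\,dQ=0$.*
2. *$\sigma_yG(y)>0$ and $|G(y)|>1/\delta$ for $y\in S$, and $\sum_{y\in S}\sigma_y/G(y)<\delta$.*
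3. *$\theta_\pm\cdot(x-a_\pm)<0$ for all $x\in B\cup S\cup\{a_\mp\}$.*

*Proof.* We build $G=G_1+G_2+G_3$ in three layers.

Take a dense subset of $\{y_1>r_0\}$ whose points have distinct second coordinates. The corresponding functions $k(\cdot,y)$ span a dense subspace of $C(B)$. Indeed, if a signed measure $\omega$ on $B$ annihilates them, then $K\omega=0$ by analyticity, and $\omega=0$ by the Fourier transform. So we can choose a nonzero $G_1$ in this span which satisfies part 1. Let $S_1$ be the set of its centers with nonzero coefficients, and $n:=|S_1|$.

Choose numbers with

$$r_0<r'<\min_{y\in S_1}y_1,\qquad\max_{x\in B\cup S_1}x_2<t'<t_1<\dots<t_n.$$

The matrix $(e^{-(y_2-t_j)^2})_{y\in S_1,\,j\le n}$ is invertible, since a nontrivial combination of $n$ distinct real exponentials has at most $n-1$ zeros. So there are $b_j\ne0$ such that $\sum_jb_je^{-(y_2-t_j)^2}$ has the sign of $\sigma_y$ for each $y\in S_1$. Put

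$$G_2:=e^{(R-r')^2}\sum_jb_j\,k(\cdot,Re_1+t_je_2).$$

As $R\to\infty$, this function tends to $0$ uniformly on $B$, and to infinity with the required signs on $S_1$. Fix a large $R$. Then shift the $j$-th center slightly in the direction $\operatorname{sign}(b_j)e_1$, and call the set of shifted centers $S_2$.

Finally, let $a_\pm:=(R\pm1)e_1+R'e_2$ and

$$G_3:=e^{(R'-t')^2}\big(k(\cdot,a_+)-k(\cdot,a_-)\big).$$

This function has the sign of $x_1-R$. As $R'\to\infty$, it tends to $0$ uniformly on $B\cup S_1$, and to infinity with the required signs on $S_2$. For large $R'$, all the strict inequalities hold with $S:=S_1\cup S_2$. Since $G_2+G_3$ can be made arbitrarily small on $B$, an arbitrarily small change of one coefficient of $G_1$ restores $\int G\,dQ=0$. □

**Proposition 11 (Every function is nearly a potential).** *Let $g\in C(B)$ and $\varepsilon>0$. There are $S$ and $a_\pm$ satisfying Proposition 10.3, a positive measure $\nu$ with support $S\cup\{a_\pm\}$ and mass less than $\varepsilon$, and a continuous function $u$ on $Y:=B\cup S\cup\{a_\pm\}$ such that*

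$$U_{Q+\nu}u=0\ \text{ on }B\cup S,\qquad u(a_+)>u(a_-),\qquad\|u-g\|_B<\varepsilon.$$

*Proof.* Apply Proposition 10 to $h:=U_Qg$ with a small $\delta$. For $w$ in the simplex $W:=\{w\in[0,\infty)^S:\sum w_y\le4\delta\}$, let $\nu_w$ have mass $w_y$ at $y\in S$ and mass $\delta$ at each of $a_\pm$. As $K\nu_w$ is bounded away from $0$ on $B$, the contraction principle shows that

$$(d_Q+K\nu_w)u_w-K(u_wQ)=G\quad\text{on }B$$

has a unique solution $u_w\in C(B)$, which is continuous in $w$.

Integration gives $\int u_wK\nu_w\,dQ=0$. So $u_w$ has a zero in $B$, and $\|u_w\|_B$ is at most the oscillation $\operatorname{osc}u_w$. By Proposition 1.1,

$$\operatorname{osc}(u_w-g)\le2C_B\delta\,(1+6\|u_w\|_B).$$

For small $\delta$ it follows that $\|u_w\|_B\le\operatorname{osc}g+1\le1/(2\delta)$ and $\operatorname{osc}(u_w-g)=O(\delta)$. Now define

$$w'_y:=\frac{\sigma_y\,d_{Q+\nu_w}(y)}{G(y)+K(u_wQ)(y)},\qquad y\in S.$$

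By Proposition 10.2 we have $0<w'_y\le4\sigma_y/G(y)$. So $w\mapsto w'$ maps $W$ continuously into itself and has a fixed point $w$. Let $\nu:=\nu_w$. Put $u:=u_w$ on $B$ and $u(y):=\sigma_y/\nu(\{y\})$ on $S\cup\{a_\pm\}$. Then $K(u\nu)=G$, which gives $U_{Q+\nu}u=0$ on $B\cup S$, and $u(a_+)>0>u(a_-)$. Adding a suitable constant to $u$ completes the proof. □

**Theorem 12 (Steering for the Gaussian similarity).** *For $m\ge2$, the Gaussian similarity is steerable.*

*Proof.* Take $u$, $Y$ and $Q':=Q+\nu$ from Proposition 11. Write $U',d',\pi'$ for the objects belonging to $Q'$, and put $\chi_\pm:=\mathbb 1_{\{a_\pm\}}/Q'(\{a_\pm\})$. Since $\int U'u\,dQ'=0$, we have $U'u=\iota(\chi_+-\chi_-)$ for some number $\iota$. It is positive, because $\iota(u(a_+)-u(a_-))=\mathcal E_{Q'}(u)>0$.

*Choice of the eigenvalue.* The operator $R_{Q'}$ is compact on $C(Y)$ and has the simple eigenvalue $1$. Hence $\mathcal A_\mu:=U'-\mu d'$ is invertible for small $\mu>0$, with

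$$\mathcal A_\mu^{-1}\varphi=-\frac{\int\varphi\,dQ'}{\mu\,\pi'(Y)}+O(\|\varphi\|_\infty)\qquad(\mu\to0).$$

Put $\iota_-:=\iota$, $\iota_+:=\iota-\mu\int u\,d\pi'$ and $u_\mu:=\mathcal A_\mu^{-1}(\iota_+\chi_+-\iota_-\chi_-)$. The function

$$\mathcal A_\mu(u_\mu-u)=\mu\Big(d'u-\chi_+\int u\,d\pi'\Big)$$

has $Q'$-integral $0$, so $u_\mu\to u$. Fix $\mu\in(0,\mu_2(Q'))$ so small that $\iota_+>0$, $\|u_\mu-g\|_B<\varepsilon$, and

$$\int\chi_+\,\mathcal A_\mu^{-1}\chi_-\,dQ'<0.\tag{11}$$

*Construction of the eigenfunction.* Let $z_\pm:=a_\pm+L\theta_\pm$ and $k_\pm:=k(\cdot,z_\pm)$. As $L\to\infty$, Proposition 10.3 and $|\theta_+-\theta_-|^2=16/5$ give

$$e^{L^2}k_\pm\to\mathbb 1_{\{a_\pm\}}\ \text{ uniformly on }Y,\qquad e^{2L^2}k(z_+,z_-)\to0.\tag{12}$$

For $p\in[0,1/L]^2$ define

$$P:=Q'+p_+\delta_{z_+}+p_-\delta_{z_-},\qquad\mathcal A:=\mathcal A_\mu+(1-\mu)(p_+k_++p_-k_-).$$

Let $\beta_\pm:=\pm\iota_\pm e^{L^2}/Q'(\{a_\pm\})$ and $f:=\mathcal A^{-1}(\beta_+k_++\beta_-k_-)$. Then $\mathcal A\to\mathcal A_\mu$ in norm and $f\to u_\mu$ in $C(Y)$, uniformly in $p$.

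If $p_\pm>0$, we extend $f$ by $f(z_\pm):=\beta_\pm/p_\pm$. Then $U_Pf=\mu d_Pf$ holds on $Y$. It holds at $z_\pm$ if and only if

$$p_\pm=\frac{(1-\mu)\big(d'(z_\pm)+p_\mp k(z_+,z_-)\big)}{\mu+\big(K(fQ')(z_\pm)+\beta_\mp k(z_+,z_-)\big)/\beta_\pm}.$$

For large $L$ the right hand side is continuous on $[0,1/L]^2$, positive, and $O(e^{-L^2})$. Brouwer's theorem provides a solution $p$.

*The eigenvalue is the second one.* Consider the form $q(v)=\mathcal E_P(v)-\mu\int v^2d\pi_P$ on $L_2(Q')\oplus\mathbb R^2$. Its block on $L_2(Q')$ is $\mathcal A$. For large $L$ this block, like $\mathcal A_\mu$, is invertible and has exactly one negative direction. Its Schur complement $\Sigma$ is a symmetric $2\times2$ matrix with off-diagonal entry

$$-p_+p_-\Big(k(z_+,z_-)+\int k_+\,\mathcal A^{-1}k_-\,dQ'\Big).$$

By (11) and (12), this entry is positive for large $L$. Moreover, $\Sigma$ annihilates the vector $(f(z_+),f(z_-))$, whose entries have opposite signs. So $\Sigma$ has positive diagonal entries and is positive semi-definite of rank one.

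Consequently $q$ has exactly one negative direction and a one-dimensional kernel. This means that $\mu=\mu_2(P)$ and that this eigenvalue is simple. For large $L$, the added mass and $\|f-g\|_B$ are both less than $\varepsilon$. □

The assumption $m\ge2$ cannot be dropped here, for a classical reason (cf. Karlin, 1968). On the real line, $(R_Pv)'(x)$ is twice the covariance of $y$ and $v(y)$ under the transition law from $x$. So $R_P$ preserves monotonicity. If $\mu_2(P)$ is simple, choose the indicator $v$ of a half-line which is not orthogonal to the second eigenfunction. After centering and rescaling, $R_P^nv$ converges to that eigenfunction, which is therefore monotone.

## 6 Discussion

We determined how much control a vanishing contamination has over the limit partition of normalized spectral clustering. In dimension at least two it has complete control for the Gaussian similarity and for Student similarities with $\alpha\ge3$. For $\alpha<3$ it is confined to equation (10). All contaminated distributions in our constructions satisfy the assumptions of the convergence theorem of von Luxburg et al. (2004). So convergence alone does not ensure that the limit partition reflects the bulk of the data.

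The threshold does not depend on the dimension because the cheapest way of tying distant points together is one-dimensional. A chain of length $L$ and fixed total mass has conductance of order $L^{-3}$ through its short edges, and this competes with the direct similarity $L^{-\alpha}$. At $\alpha=3$ the long edges of the chain supply an extra logarithm, which decides the critical case.

Our steering results concern thresholding the eigenvector. In the constructions, the eigenfunction is much larger on the contamination than on $B$, so a rule which uses magnitudes, such as $k$-means, may split off the added points instead. This suggests a practical check. A balanced sign partition is no evidence that outliers played no role, and one should also look at where the norm of the eigenvector is concentrated. Heavy tails prevent an adversary from choosing an arbitrary outcome, but a single outlier can still change it.

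Several questions remain open. The spectral gaps in our constructions are very small, and we have no useful bound on the sample size at which the effect appears. It would be interesting to know how many added points are needed to force a given partition of $n$ data points. We also do not know whether several eigenfunctions can be prescribed simultaneously, or what happens for Student similarities with $\alpha\ge3$ on the real line.
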